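\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sout}{\Sigma_{\rm out}}
\newcommand{\Sin}{\Sigma_{\rm in}}
\newcommand{\vt}{\vartheta}

\title{\bf Shortest Paths for Nonholonomic Vehicles Keeping a Whole Object in Sight: A Universal Language for Centered Sensors and None for Side Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study shortest paths for a unicycle that must keep a whole planar object, such as a set of landmarks, inside a sensor cone of aperture $\delta<\pi$. Existing syntheses treat a single landmark. For a sensor centered on the direction of motion and any compact object, we prove that the optimal length is realized by a word of at most five arcs, taken from a list that does not depend on the object. One arc may be a limit of zigzags, and it then follows the curve from which the object fills exactly half of the Field-Of-View (FOV). If the convex hull of the object has no corner of angle at most $\delta$, the synthesis is complete: an explicit switching rule selects one path in each homotopy class, and this path is the unique shortest one in the class. For every sensor whose axis is not parallel to the direction of motion, we prove that no bound on the number of arcs holds for all objects.
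\end{abstract}

\section{Introduction}

A robot guided by an on-board sensor seldom looks at a single point. A visual servoing scheme needs several features in the image at once, and a sonar can identify a wreck only if the wreck lies in its beam. In both cases the set to be kept in sight has a size. The admissible headings then shrink as the vehicle approaches, in a way that depends on the shape of the set.

This paper considers shortest paths for a unicycle that keeps a compact set $K$ inside a planar cone fixed to the vehicle. The main question is whether the finite optimal language known for one landmark survives when $K$ is arbitrary.

Finite families of shortest paths go back to Dubins~\cite{Dubins} and to Reeds and Shepp~\cite{RS}, and the synthesis for the latter's car is in~\cite{SL}. The FOV problem with one landmark was studied by Bhattacharya, Murrieta-Cid and Hutchinson~\cite{BMH}, and its synthesis was completed in~\cite{HEM,SFPB}. Salaris, Pallottino and Bicchi~\cite{SPB}, whose paper is our starting point, gave a finite language for every orientation of the sensor. Later work, again with one landmark, considered minimum time~\cite{CSPGB} and vertical FOV limits~\cite{SCPB}; in the latter problem shortest paths may fail to exist. All these results use the rotational symmetry about the landmark, which is lost when a second landmark is added. The closest work to ours is by Hayet~\cite{Hayet}, who analyzed locally the shortest paths for several landmarks and used the resulting spiral-like arcs in a randomized planner. To our knowledge, no global synthesis was available even for two landmarks.

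For a centered sensor of aperture $\delta<\pi$, we show that one list of words of at most five arcs suffices for every compact $K$ (Theorem~\ref{th:all}). The alphabet has one new letter, a sliding motion along the curve from which $K$ is seen under the angle $\delta/2$. If the convex hull of $K$ has no corner of angle at most $\delta$, we characterize the unique shortest path in each homotopy class by a switching rule that involves only the apparent size of $K$ (Theorem~\ref{th:main}). It follows that the optimal length of a tour around $K$ is the perimeter of its convex hull divided by $\sin^2(\delta/4)$, and that a single landmark is the only object for which shortest feasible paths always exist (Corollary~\ref{cor}). Finally, if the sensor axis is not parallel to the direction of motion, no finite language serves all objects (Theorem~\ref{th:side}). Thus, among the sensors of~\cite{SPB}, exactly the centered one has a language valid for all objects.

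The proofs use relaxation, calibrations and fields of extremals, which are classical~\cite{Young}, and Miele's method based on Green's theorem~\cite{Miele,BP}. The new ingredient is a family of calibrations whose gradients depend only on the two tangent directions from the vehicle to $K$. The inequalities to be checked are then the same for all objects.

\section{Problem Definition}

We identify the motion plane with $\mathbb C$, denote the Euclidean scalar product by a dot, and put $e(t)=e^{it}$ and $n(t)=ie^{it}$. The vehicle has position $z$, heading $\theta$ and kinematics
\begin{equation}\label{eq:kin}
\dot z=\nu\,e(\theta),\qquad \dot\theta=\omega,
\end{equation}
with bounded measurable inputs of either sign. The sensor is a closed cone of aperture $\delta\in(0,\pi)$ whose axis makes an angle $\Gamma$ with the heading. Its right and left borders are at the angles $\phi_1=\Gamma-\delta/2$ and $\phi_2=\Gamma+\delta/2$. Given a nonempty compact set $K$, the configuration $(z,\theta)$ is \emph{feasible} if
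\begin{equation}\label{eq:fov}
K\subset z+\{r\,e(\theta+\beta): r\ge0,\ \phi_1\le\beta\le\phi_2\}.
\end{equation}
A \emph{feasible path} is a solution of~\eqref{eq:kin} that satisfies~\eqref{eq:fov} throughout. We want to minimize its length $\int|\nu|\,dt$, so rotations on the spot, denoted by $*$, are free. The cone is convex, so we replace $K$ by its convex hull.

\begin{definition}
$K$ is \emph{blunt} if no feasible configuration has $z\in K$. Equivalently, $K$ has nonempty interior and no corner of angle at most $\delta$.
\end{definition}

Smooth objects are blunt, and so is any object enlarged by a safety margin. We assume that $K$ is blunt until Theorem~\ref{th:all}.

Let $a<b$ be the directions of the right and left tangent rays from $z$ to $K$, and put
\[
\gamma=b-a,\qquad m=\frac{a+b}2,\qquad \alpha=\frac{\delta-\gamma}2 .
\]
Thus $\gamma$ is the apparent size of $K$. The position is recovered from
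\begin{equation}\label{eq:z}
z\cdot n(a)=h_-(a),\qquad z\cdot n(b)=h_+(b),
\end{equation}
where $h_-(t)$ and $h_+(t)$ are the minimum and maximum of $k\cdot n(t)$ over $k\in K$. The strip
\[
\Sigma=\{(a,b)\in\mathbb R^2:0<\gamma\le\delta\}
\]
is the universal cover of the set of feasible positions. We call its points \emph{viewpoints}. Fixing two viewpoints amounts to fixing two positions and a homotopy class of paths between them. Velocities and gradients always refer to $z$.

The functions $a$ and $b$ are the minimum and maximum over $k\in K$ of the smooth functions $\arg(k-z)$. They are therefore locally Lipschitz, and along any Lipschitz curve, almost everywhere,
\begin{equation}\label{eq:ab}
\dot a=-\frac{n(a)\cdot\dot z}{\rho_a},\qquad \dot b=-\frac{n(b)\cdot\dot z}{\rho_b},
\end{equation}
where $\rho_a,\rho_b>0$ are the distances from $z$ to points of tangency.

The feasible headings at a viewpoint form the interval $I=[b-\phi_2,\,a-\phi_1]$, of length $2\alpha$. Its ends define the locally Lipschitz vector fields
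\[
L=e(b-\phi_2),\qquad R=e(a-\phi_1).
\]
Along their integral curves the left, respectively right, border of the sensor touches $K$. These curves are the generalized involutes of~\cite{AM}. We call them \emph{spirals} and write $L^\pm,R^\pm$, with $+$ for forward and $-$ for backward motion. Straight segments are written $S^\pm$.

By alternating forward and backward motions the vehicle can also move sideways. The next definition accounts for the limits of such motions.

\begin{definition}
At each viewpoint let $F$ be the gauge of the convex hull of $\{\pm e(\theta):\theta\in I\}$. A \emph{relaxed path} is a Lipschitz curve in $\Sigma$, and its length is $\ell=\int F(\dot z)\,dt$. Unless we say otherwise, ``shortest'' refers to relaxed paths, and paths are parameterized by length.
\end{definition}

We have $F(v)\ge|v|$, with equality for feasible velocities. For $\gamma<\delta$ put
\begin{equation}\label{eq:xi}
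\xi=-\frac{n(m-\Gamma)}{\sin\alpha}=(1-i\cot\alpha)L=-(1+i\cot\alpha)R .
\end{equation}
Then $|\xi\cdot v|\le F(v)$, and
\begin{equation}\label{eq:slide}
F(v)=\xi\cdot v=p+q\qquad\text{for } v=pL-qR,\quad p,q\ge0 .
\end{equation}
An arc whose velocity has this form with $p,q>0$ almost everywhere is called \emph{sliding}, and so is its reversal. Sliding arcs are not feasible.

A function $V$ is a \emph{calibration} if $|\dot V|\le F(\dot z)$ along all relaxed paths. For $V$ of class $C^1$ this holds when $|\nabla V\cdot e(\theta)|\le1$ for all $\theta\in I$. A path with $\dot V=1$ is \emph{calibrated}. Such a path is shortest, and every other shortest path with the same ends is calibrated too. The velocity of a calibrated path is a convex combination of \emph{tight} vectors, that is, of vectors $v=\pm e(\theta)$ with $\theta\in I$ and $\nabla V\cdot v=1$.

\section{Shortest path synthesis for a centered sensor}\label{sec:tools}

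In Sections~\ref{sec:tools}--\ref{sec:any} we take $\Gamma=0$ and write $\phi=\delta/2$, so that $I=[b-\phi,a+\phi]$. The \emph{half-view curve} $Z=\{\gamma=\phi\}$ divides $\Sigma$ into
\[
\Sout=\{\gamma\le\phi\},\qquad \Sin=\{\gamma\ge\phi\}.
\]
By~\eqref{eq:ab}, forward motion with heading $\theta$ has $\dot a=\sin(a-\theta)/\rho_a$ and $\dot b=\sin(b-\theta)/\rho_b$. In particular,
\begin{equation}\label{eq:LR}
(\dot a,\dot b)=\Big(\frac{\sin(\phi-\gamma)}{\rho_a},\frac{\sin\phi}{\rho_b}\Big)\ \text{ along }L^+,\qquad
(\dot a,\dot b)=\Big(\frac{\sin\phi}{\rho_a},\frac{\sin(\phi-\gamma)}{\rho_b}\Big)\ \text{ along }R^- .
\end{equation}
On $Z$ this gives $dz/dm=(\rho_bL-\rho_aR)/\sin\phi$, so arcs of $Z$ are sliding. We write $Z^+$ when $m$ increases and $Z^-$ when it decreases. For a finite set of landmarks, $L$ and $R$ consist of pieces of logarithmic spirals, and $Z$ consists of circular arcs.

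\begin{remark}\label{rem:cross}
In $\Sin$ we have $I\subset[a,b]$. Hence forward motion there has $\dot a\le0\le\dot b$, and $\dot\gamma$ is bounded below by a positive constant on a neighborhood of $\Sin$. Forward motion therefore crosses $Z$ only inwards, and backward motion only outwards. An arc $S^-$, $L^-$ or $R^-$ can be continued indefinitely.
\end{remark}

Define $\mu(s)=\tan\phi\,(\exp(s\cot\phi)-1)$ for $s\ge0$, and $\mu(s)=0$ for $s\le0$. The \emph{switching angle} $\tau(\gamma)$ is defined by $\mu(\tau)=\cot\alpha$, with $\tau(\delta)=\infty$. Explicitly,
\begin{equation}\label{eq:tau}
\tau(\gamma)=\tan\phi\,\ln\frac{\cos(\gamma/2)}{\sin\phi\,\sin(\phi-\gamma/2)},\qquad
\tau'(\gamma)=\frac{\sin\phi}{\sin\phi+\sin(\phi-\gamma)}>0 .
\end{equation}
We put $\tau^*=\tau(\phi)=-\tan\phi\,\ln(1-\cos\phi)$.

\begin{definition}\label{def:can}
A path is \emph{canonical} if it, or its reversal, has one of the following types. Arcs may have zero length, and a segment meets the adjacent spiral tangentially.
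\begin{itemize}
\item[I.] $S^+L^+$ or $S^+R^+$, where at each point of the spiral the angle turned so far is at most $\tau(\gamma)$.
\item[II.] $S^+L^+*R^-S^-$, with the cusp in $\Sout$.
\item[III.] $R^-*L^+$, with the cusp in $\Sin$.
\item[IV.] $U\,Z^+\,U'$, with $U\in\{S^+L^+,\,R^-\}$ and $U'\in\{R^-S^-,\,L^+\}$.
\end{itemize}
In types II and IV, each factor $S^+L^+$ or $R^-S^-$ must obey the following \emph{switching rule}. Let $N$ be its end at the cusp or on $Z$. Then its spiral turns through an angle at most $\tau(\gamma_N)$, and through exactly $\tau(\gamma_N)$ if its segment has positive length.
\end{definition}

This family is invariant under reflection of the plane, which exchanges $L$ with $R$ and $Z^+$ with $Z^-$.

\begin{theorem}\label{th:main}
Let $\Gamma=0$, $0<\delta<\pi$, and let $K$ be blunt. Any two viewpoints are joined by exactly one canonical path, and it is the unique shortest relaxed path between them. Its length is the infimum of the lengths of feasible paths between the two viewpoints. The infimum is attained if and only if the canonical path contains no arc of $Z$ of positive length. Otherwise, feasible paths with $O(k)$ cusps come within $O(k^{-2})$ of it.
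\end{theorem}

The proof ends in Section~\ref{sec:any}. All the calibrations it uses come from the next proposition.

\begin{proposition}\label{p:pot}
Let $f,g$ be locally bounded measurable functions, and let $\lambda\in\mathbb C$ and $a_0,b_0\in\mathbb R$. Then
\begin{equation}\label{eq:Lambda}
\Lambda(a,b)=\lambda-\int_{b_0}^bf(t)n(t)\,dt+\int_{a_0}^ag(t)n(t)\,dt
\end{equation}
is the gradient of a $C^1$ function on $\Sigma$.
\end{proposition}
\begin{proof}
Take
\[
V=\lambda\cdot z+\int_{b_0}^bf(t)\big(h_+(t)-z\cdot n(t)\big)dt-\int_{a_0}^ag(t)\big(h_-(t)-z\cdot n(t)\big)dt .
\]
By~\eqref{eq:z}, the two brackets vanish at the upper limits. Since $a$, $b$ and $h_\pm$ are locally Lipschitz, moving these limits contributes only at second order.
\end{proof}

The choice $f=g=1/(1-\cos\phi)$ gives
\begin{equation}\label{eq:V0}
V_0=\frac{(e(a)-e(b))\cdot z+\int_0^bh_+-\int_0^ah_-}{1-\cos\phi},\qquad
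\nabla V_0=\frac{e(a)-e(b)}{1-\cos\phi}.
\end{equation}

\begin{proposition}\label{p:Z}
Every arc of $Z$ is the unique shortest path between its ends. For large $k$, its ends are joined by a feasible path made of $k$ pieces $L^+*R^-$, or of their reversals, whose excess length is $O(k^{-2})$.
\end{proposition}
\begin{proof}
Since $e(a)-e(b)=-2\sin(\gamma/2)\,n(m)$, we have
\begin{equation}\label{eq:kappa}
\max_{\theta\in I}|\nabla V_0\cdot e(\theta)|=\nabla V_0\cdot L=-\nabla V_0\cdot R=\frac{\cos(\gamma-\phi)-\cos\phi}{1-\cos\phi}.
\end{equation}
The right side equals $1$ on $Z$ and is smaller elsewhere. So $V_0$ is a calibration, and the calibrated paths are exactly the arcs $Z^+$.

Divide an arc $Z^+$ into $k$ parts of equal increment in $m$. Follow $L^+$ from the beginning of a part and $R^+$ from its end. By~\eqref{eq:LR}, $dm/d\gamma$ equals $\frac12+O(\gamma-\phi)$ on the first curve and $-\frac12+O(\gamma-\phi)$ on the second. Hence they meet at $\gamma-\phi=O(1/k)$. On the resulting zigzag $\dot V_0=1-O(k^{-2})$, by~\eqref{eq:kappa}.
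\end{proof}

We next describe forward motion. For $\vt\in\mathbb R$, let $\vt+s_\vt$ be the point of $I$ nearest to $\vt$, and put $Y_\vt=e(\vt+s_\vt)$. An integral curve of this locally Lipschitz field is called a \emph{$\vt$-leaf}. By~\eqref{eq:LR}, each of the conditions $b-\phi\ge\vt$ and $a+\phi\le\vt$ persists along a leaf once it holds. Thus leaves have the form $S^+L^+$ or $S^+R^+$. If $\vt$ is the initial heading, then $|s_\vt|$ is the angle turned so far. The distance to a fixed point of $K$ decreases at a rate at least $\cos\phi$, so every leaf reaches the border $\gamma=\delta$.

From $\mu'=1+\mu\cot\phi$ we obtain, for $s\ge0$,
\begin{equation}\label{eq:id}
\frac d{ds}\Big[(1\mp i\mu(s))\,e(\vt\pm s)\Big]=\mp\frac{\mu(s)}{\sin\phi}\,n\big(\vt\pm(s+\phi)\big).
\end{equation}
Apply Proposition~\ref{p:pot} with $f(t)=\mu(t-\phi-\vt)/\sin\phi$ and $g(t)=-\mu(\vt-\phi-t)/\sin\phi$. By~\eqref{eq:id}, there is a function $W_\vt$ with
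\[
\nabla W_\vt=\big(1-i\mu(s_\vt)+i\mu(-s_\vt)\big)Y_\vt .
\]

\begin{proposition}\label{p:leaf}
\begin{enumerate}
\item[(i)] For $\theta\in I$ we have $\nabla W_\vt\cdot e(\theta)\le1$, with equality only for $e(\theta)=Y_\vt$. Hence a leaf is the unique shortest forward curve between its ends.
\item[(ii)] Where $|s_\vt|\le\tau(\gamma)$, we also have $\nabla W_\vt\cdot e(\theta)\ge-1$. If $|s_\vt|<\tau(\gamma)$, the only tight vector is $Y_\vt$. If $s_\vt=\pm\tau(\gamma)$, then $\nabla W_\vt=\pm\xi$.
\item[(iii)] Along the spiral of a $\vt$-leaf, $\tau(\gamma)-|s_\vt|$ decreases strictly in $\Sout$ and increases strictly in $\Sin$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (i) and (ii) are clear when $s_\vt=0$. By reflection we may assume $s_\vt>0$. For $\theta=b-\phi+y$ with $0\le y\le2\alpha$,
\[
\nabla W_\vt\cdot e(\theta)=\cos y-\mu(s_\vt)\sin y .
\]
For $y>0$ this is less than $1$, and it is at least $-1$ exactly when $\mu(s_\vt)\le\cot(y/2)$. Together with~\eqref{eq:xi}, this proves (i) and (ii). By~\eqref{eq:LR} and~\eqref{eq:tau}, the derivative in (iii) is
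\[
(\tau'-1)\dot b-\tau'\dot a=\tau'\sin(\gamma-\phi)\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big).\qedhere
\]
\end{proof}

\section{Optimal paths for points outside $Z$}

We first build a calibration for each cusp and for each arc of $Z$. Let $N_0=(a_0,b_0)\in\Sout$ and $N_1=(a_1,b_1)=(a_0+l,b_0+l)$, where $l\ge0$, and $l=0$ unless $N_0\in Z$. The symbols $\gamma_0,m_0,\alpha_0,\tau_0$ denote values at $N_0$. Put
\[
\vt_0=b_0-\phi-\tau_0,\qquad \vt_1=a_1+\phi+\tau_0,\qquad M=\frac{\cot\alpha_0}{\sin\phi}.
\]
Let $V$ be the function of Proposition~\ref{p:pot} with $\lambda=\xi(N_0)$ and
\begin{equation}\label{eq:fg}
f(t)=\min\Big\{M,\frac{\mu(t-\phi-\vt_0)}{\sin\phi}\Big\}\mathbf 1_{t\le b_1},\qquad
g(t)=\min\Big\{M,\frac{\mu(\vt_1-\phi-t)}{\sin\phi}\Big\}\mathbf 1_{t\ge a_0}.
\end{equation}
Let $\Omega_0=\{a\le a_0,\ b\le b_0\}$ and $\Omega_1=\{a\ge a_1,\ b\ge b_1\}$. Let $Z_{01}$ be the arc of $Z$ from $N_0$ to $N_1$, or the point $N_0$ if $l=0$. When $l>0$ we have $M=1/(1-\cos\phi)$, so comparison with~\eqref{eq:V0} shows that $\Lambda=\xi$ on $Z_{01}$. Then~\eqref{eq:xi} and~\eqref{eq:id} give
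\begin{equation}\label{eq:quad}
\begin{aligned}
\Lambda&=(1-i\mu(s))\,e(\vt_0+s), & s&=\max\{0,b-\phi-\vt_0\}, &&\text{on }\Omega_0,\\
\Lambda&=-(1+i\mu(s))\,e(\vt_1-s), & s&=\max\{0,\vt_1-\phi-a\}, &&\text{on }\Omega_1 .
\end{aligned}
\end{equation}

\begin{proposition}\label{p:cal}
$V$ is a calibration on the whole of $\Sigma$. Tight vectors exist only on $E=\Omega_0\cup Z_{01}\cup\Omega_1$. On $\Omega_0\setminus\{N_0\}$ the only possible tight vector is $e(\max\{\vt_0,b-\phi\})$. On $\Omega_1\setminus\{N_1\}$ it is $-e(\min\{\vt_1,a+\phi\})$.
\end{proposition}

This is an inequality in the three angles $a,b,\theta$, in which $K$ does not appear. It is proved in Appendix~\ref{app:cal}.

\begin{proposition}\label{p:out}
A canonical path with both ends in $\Sout$ is the unique shortest path between its ends.
\end{proposition}
\begin{proof}
By Remark~\ref{rem:cross}, up to reversal the path has type I, has type II, or has the form $S^+L^+Z^+R^-S^-$. In the last two cases let $N_0$ be the end of $S^+L^+$ and $N_1$ the beginning of $R^-S^-$.

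The factor $S^+L^+$ lies in $\Omega_0$. On the spiral this follows from~\eqref{eq:LR}. The segment, if present, has heading $\vt_0$ by the switching rule, so $b\le\vt_0+\phi<b_0$ on it. Moreover, $a$ increases along the segment whenever $a>\vt_0$. Since $\vt_0<a_0$, and $a\le a_0$ at the end of the segment, we have $a\le a_0$ throughout. In the same way $R^-S^-$ lies in $\Omega_1$. By~\eqref{eq:quad} and~\eqref{eq:slide}, the path is calibrated by $V$, and hence is shortest.

Any other shortest path is calibrated, so it stays in the closed set $E$. Until it reaches $N_0$ it follows the locally Lipschitz field of Proposition~\ref{p:cal}, and so coincides with the given path. The same holds backwards from the final point to $N_1$. Since $V$ increases strictly, neither $N_0$ nor $N_1$ is visited twice. These two points separate $E$, so the remaining part of the path is $Z_{01}$.

In type I, a single segment is the unique shortest path because $F(v)\ge|v|$. Otherwise, up to reflection, the path is $S^+L^+$, ends at a point $P$, and turns through an angle $s\le\tau(\gamma_P)$. Take $N_0=N_1=P+(\tau(\gamma_P)-s)(1,1)$. Then $\vt_0$ is the initial heading, the path lies in $\Omega_0$, and the same argument applies.
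\end{proof}

We now determine the switching loci for paths that leave a fixed point $Q\in\Sout$. For $\vt\in\mathbb R$, let $X_\vt$ be the point where the $\vt$-leaf from $Q$ meets $Z$. It depends continuously on $\vt$, by Remark~\ref{rem:cross}.

The function $m(X_\vt)$ is nonincreasing. This is trivial if $Q\in Z$. Otherwise the function is constant on each side of $I(Q)$, and it is injective on $I(Q)$ by Proposition~\ref{p:leaf}(i). By~\eqref{eq:LR}, it is larger than $m_Q$ at the lower end of $I(Q)$ and smaller at the upper end. Consequently there are unique $\vt_L<\vt_R$ with
\[
m(X_{\vt_L})-\vt_L=\tau^*+\phi/2,\qquad m(X_{\vt_R})-\vt_R=-\tau^*-\phi/2 .
\]
We call $X_L=X_{\vt_L}$ and $X_R=X_{\vt_R}$ the \emph{entry points} of $Q$. On $Z$ we have $I=[m-\phi/2,m+\phi/2]$. Hence $|s_\vt(X_\vt)|\le\tau^*$ exactly for $\vt\in[\vt_L,\vt_R]$, and by Proposition~\ref{p:leaf}(iii) these leaves have type I along their whole length. The $\vt_L$-leaf up to $X_L$ is the only factor $S^+L^+$ from $Q$ to $Z$ that obeys the switching rule.

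Put $\vt_Q=b_Q-\phi-\tau(\gamma_Q)$. Proposition~\ref{p:leaf}(iii) shows that $\vt_Q\le\vt_L$. It also shows that for $\vt\in[\vt_Q,\vt_L]$ the leaf has exactly one point $N_\vt\in\Sout$ where $s_\vt=\tau(\gamma)$. By uniqueness, $N_\vt$ is continuous in $\vt$. This \emph{cusp locus} runs from $Q$ to $X_L$.

\begin{proposition}\label{p:cover}
If $Q\in\Sout$ and $\gamma_P<\phi$, there is a canonical path from $Q$ to $P$.
\end{proposition}
\begin{proof}
Consider, in this order, the following infinite paths from $Q$:
\begin{enumerate}
\item $S^-$, with heading going from $m_Q$ to $a_Q+\phi$;
\item $R^-S^-$, with turning angle going from $0$ to $\tau(\gamma_Q)$;
\item type II, with the cusp going from $Q$ to $X_L$ along the cusp locus;
\item $S^+L^+Z^+R^-S^-$, with the exit point from $Z$ going from $X_L$ to $m=+\infty$.
\end{enumerate}
Together with their reflected counterparts they form a continuous family $c_r$, $r\in\mathbb R$. By Proposition~\ref{p:leaf}(iii), all their initial parts are canonical. Along a final half-line with heading $\theta$, the viewpoint $(a,b)$ tends to $(\theta,\theta)$, locally uniformly in $r$. So in the $(m,\gamma)$ plane the $c_r$ form a continuous family of curves from $Q$ to the line $\gamma=0$.

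Suppose that no canonical path reaches $P$. Then the loop formed by $c_r$, the line $\gamma=0$ and $c_{-r}$ has winding number zero about $P$. The same holds for the loop formed by the $\vt_L$-leaf, the arc of $Z$ from $X_L$ to $X_R$, and the $\vt_R$-leaf, because the intermediate leaves contract it.

For large $r$, the difference of the two loops runs along $Z$, descends to $\gamma=0$ by the last factor of $c_r$, returns along $\gamma=0$, and ascends by the last factor of $c_{-r}$. The last factor of $c_r$ lies in the quadrant $\Omega_1$ of its exit point, and hence in $\{m>m_P\}$. Likewise that of $c_{-r}$ lies in $\{m<m_P\}$. This loop winds once about $P$, which is a contradiction.
\end{proof}

\section{Shortest paths between any two points}\label{sec:any}

It remains to treat paths with an end inside $Z$. Here we verify directly that the length of the canonical path is a calibration.

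\begin{proposition}\label{p:in}
Let $Q\in\Sigma$ and $P\in\Sin$. There is a canonical path from $Q$ to $P$, and every such path is the unique shortest path from $Q$ to $P$.
\end{proposition}
\begin{proof}
\emph{Step 1: the partition of $\Sin$.} Apply Proposition~\ref{p:pot} once with $g(t)=\exp(-t\cot\phi)/\sin\phi$, $f=0$, and once with $f(t)=\exp(t\cot\phi)/\sin\phi$, $g=0$. We obtain functions $u,w$ with
\[
\nabla u=-\exp(-a\cot\phi)\,iR,\qquad \nabla w=-\exp(b\cot\phi)\,iL .
\]
For $\gamma<\delta$ their derivatives along $L$ and $R$ satisfy $Lu>0=Ru$ and $Rw<0=Lw$. So both functions increase along $Z^+$, and forward motion has $\dot u\ge0\ge\dot w$. The flows of $L$ and $R$ carry $Z$ onto each line $\gamma={\rm const}$ of $\Sin$ and preserve order. Hence $u$ and $w$ increase strictly with $m$ on these lines.

Define two base curves and an interval $J$ as follows.
\begin{itemize}
\item If $\gamma_Q<\phi$, let $B_L$ be the infinite arc $Z^+$ from $X_L$, let $B_R$ be the infinite arc $Z^-$ from $X_R$, and let $J=[\vt_L,\vt_R]$.
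\item If $\gamma_Q\ge\phi$, let $B_L$ and $B_R$ be the infinite paths $R^-Z^+$ and $L^-Z^-$ from $Q$, and let $J=I(Q)$.
\end{itemize}
Within $\Sin$, let $D_L$ be the union of the spirals $L^+$ issuing from $B_L$, and let $D_R$ be the union of the spirals $R^+$ issuing from $B_R$. Let $D_+$ be the union of the $\vt$-leaves from $Q$ with $\vt\in J$. If $\gamma_Q\ge\phi$, let $D_-$ be the union of the $\vt$-leaves that end at $Q$ and have $s_\vt=0$ where they cross $Z$. These values of $\vt$ form a compact interval $J'$, whose ends give the two spirals through $Q$.

Consider a line $\gamma=\gamma'$ in $\Sin$. If $\gamma'\ge\gamma_Q$, then $D_+$ meets it in the interval between the two extreme leaves. Indeed, it contains this interval by continuity, and no other point because $\dot u\ge0\ge\dot w$. If $\gamma'<\gamma_Q$, then for the same reasons $D_-$ meets the line in the interval between $B_R$ and $B_L$. In both cases $D_L$ and $D_R$ meet it in the two remaining closed half-lines. These are covered once, since $w$ is strictly monotone on $B_L$ and $u$ on $B_R$.

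The closed regions therefore cover $\Sin$. They assign to each point one path from $Q$, and the assignments agree on common borders. These paths are canonical, by Proposition~\ref{p:leaf}(iii). By Remark~\ref{rem:cross} and the definition of the entry points, every canonical path from $Q$ to $\Sin$ is one of them. Let $V(x)$ be the length of the path assigned to $x$. This function is continuous.

\emph{Step 2: $V$ is a calibration on $\Sin$.} By Proposition~\ref{p:leaf}(i),
\[
V=\max_{\vt\in J}\big(W_\vt-W_\vt(Q)\big)\ \text{ on }D_+,\qquad
V=\max_{\vt\in J'}\big(W_\vt(Q)-W_\vt\big)\ \text{ on }D_- ,
\]
and each maximum is attained by the leaf through the point. By Proposition~\ref{p:leaf}(iii), that leaf has $|s_\vt|\le\tau(\gamma)$. The inequality is strict, except possibly on $Z$ when $\gamma_Q<\phi$.

Let $x\in D_L\setminus\{Q\}$ lie on the spiral issuing from $X\in B_L$. Choose $\vt$ with $s_\vt(X)=\tau(\gamma_X)$, so that $\nabla W_\vt(X)=\xi(X)$. Both $V$ and $W_\vt$ increase at unit rate along the spirals that issue from $B_L$ near $X$. Hence $V=W_\vt+\psi(w)$ near $x$ in $D_L$, for some function $\psi$. Along $B_L$ we have $\dot V=\xi\cdot\dot z$, and near $X$ the derivative $\dot w$ is bounded below by a positive constant. So $\psi$ is Lipschitz and $\psi'(w(x))=0$. By Proposition~\ref{p:leaf}(iii), $s_\vt(x)\le\tau(\gamma_x)$, with equality only for $x=X$. The region $D_R$ is symmetric.

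Thus, away from $Q$, $V$ agrees on each region with a locally Lipschitz function, and so it is locally Lipschitz along relaxed paths. Almost every instant spent in a region is a density point of the set of such instants. At these instants the formulas above give $\dot V=\pm\nabla W_\vt\cdot\dot z$ almost everywhere, with the minus sign in $D_-$. By Proposition~\ref{p:leaf}, $|\dot V|\le F(\dot z)$. The only tight vector at a point is the direction of the assigned path, except that $L$ and $-R$ are both tight on $B_L$, and $R$ and $-L$ are both tight on $B_R$.

\emph{Step 3: the case $\gamma_Q<\phi$.} Let $X$ be the last point on $Z$ of a path from $Q$ to $P$. Its part before $X$ has length at least $V(X)$, by Proposition~\ref{p:out}. The rest has length at least $V(P)-V(X)$, by Step 2. So the assigned path is shortest.

In case of equality, the first part is canonical and the second is calibrated. On the second part $\dot w=0$ wherever $w>w(X_L)$. If this part has such a point, it is therefore a spiral $L^+$ from $B_L$, and the path is the assigned one. The case $u<u(X_R)$ is symmetric. In the remaining case the second part stays in $D_+$. Then the whole path is forward, and Proposition~\ref{p:leaf}(i) identifies it.

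\emph{Step 4: the case $\gamma_Q\ge\phi$.} A path that leaves $\Sin$ can be strictly shortened, by Proposition~\ref{p:Z} applied between its first and last points on $Z$. A path that returns to $Q$ can also be shortened. By Step 2, the assigned path is therefore shortest, and every shortest path is calibrated.

The regions $D_L,D_R,D_+,D_-$ are the sets where $(u-u_Q,\,w-w_Q)$ has, in the weak sense, the signs $(+,+)$, $(-,-)$, $(+,-)$, $(-,+)$. On a calibrated path $(\dot u,\dot w)$ has the same signs. Hence $|u-u_Q|$ and $|w-w_Q|$ never decrease, and the path stays in a region containing $P$. In $D_+$ it is forward and in $D_-$ it is backward, so Proposition~\ref{p:leaf}(i) identifies it. In $D_L$ it advances along $B_L$ and, once it has left $B_L$, follows one spiral $L^+$. The region $D_R$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If one end lies in $\Sin$, use Proposition~\ref{p:in}, after reversing the path if necessary. Otherwise use Propositions~\ref{p:out} and~\ref{p:cover}. A feasible path is a relaxed path of the same length, and a canonical path is feasible exactly when it has no sliding arc. The remaining claims follow from uniqueness and Proposition~\ref{p:Z}.
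\end{proof}

For a fixed goal, Theorem~\ref{th:main} partitions $\Sigma$ according to the optimal word. Table~\ref{tab} lists the words that can occur.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Ends of the path & Feasible optimum & Optimum with a sliding arc\\ \hline\hline
both outside $Z$ & $S^+L^+$, \ $S^+L^+*R^-S^-$ & $S^+L^+Z^+R^-S^-$\\ \hline
one outside, one inside & $S^+L^+$ & $S^+L^+Z^+L^+$\\ \hline
both inside $Z$ & $S^+L^+$, \ $R^-*L^+$ & $R^-Z^+L^+$\\ \hline
\end{tabular}
\caption{Optimal words, up to reversal, reflection and arcs of zero length.}\label{tab}
\end{table}

\begin{remark}
To find the shortest path in the plane, at most five homotopy classes have to be compared. Along a canonical path without sliding, the heading changes by at most $2\tau^*+2\phi$, and $|m-\theta|<\phi$. The inequality $\ln x\le(x-1)/\sqrt x$ for $x\ge1$ gives $\tau^*\le\sqrt2$. Hence $m$ changes by less than $3\pi$, which leaves at most three classes. Among the classes that use $Z^+$ only the first matters, because the later ones add full turns of $Z$. The same holds for $Z^-$.
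\end{remark}

We now drop the bluntness assumption, so as to include, for example, any two or three landmarks. The vehicle may then touch a sharp corner of $K$. A spiral is still a feasible motion in one direction during which the corresponding border touches $K$, and it may include a rotation on the spot at such a corner. The curve $Z$ is defined by~\eqref{eq:z} with $b-a=\phi$. The length of an arc $Z^+$ is the increment of $V_0$ in~\eqref{eq:V0}, as it is for blunt objects.

\begin{theorem}\label{th:all}
Let $\Gamma=0$, $0<\delta<\pi$, and let $K$ be any nonempty compact set. Any two feasible configurations are joined, up to rotations on the spot, by a path whose word is one of the words I--IV or a reversal of one, and whose length is the infimum of the lengths of feasible paths between them. Every arc of $Z$ is a limit of feasible paths with the same ends, whose lengths tend to its length.
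\end{theorem}

The proof, in Appendix~\ref{app:all}, approximates $K$ by blunt objects. Uniqueness is not asserted for objects that are not blunt. For one landmark $Z$ reduces to a point, and one recovers the words of~\cite{SFPB}.

\begin{corollary}\label{cor}
Let $\Gamma=0$, $0<\delta<\pi$, and let $K$ be any nonempty compact set.
\begin{enumerate}
\item[(i)] The infimum of the lengths of closed feasible paths along which the heading makes one full turn is
\[
\frac{{\rm Per}(K)}{\sin^2(\delta/4)},
\]
where ${\rm Per}(K)$ is the perimeter of the convex hull (twice the length, for a segment).
\item[(ii)] Every two feasible configurations are joined by a shortest feasible path if and only if $K$ is a single point.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Cauchy's formula states that $\int_0^{2\pi}(h_+-h_-)=2\,{\rm Per}(K)$. So over a full turn $V_0$ changes by $2\,{\rm Per}(K)/(1-\cos\phi)$, which is the stated value. One turn of $Z$ gives the upper bound. For blunt $K$, the lower bound holds because $V_0$ is a calibration.

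For general $K$ we may assume that $K$ is not a point. A closed path as in the statement then has a point outside $K$, and we start it there. Apply the calibration $V_0$ of the blunt object $K_\varepsilon$ to the perturbed path~\eqref{eq:pert} of Appendix~\ref{app:all}, and let $\varepsilon\to0$.

(ii) If $K$ is a point, arcs of $Z$ are rotations on the spot, so the path of Theorem~\ref{th:all} is feasible. Otherwise $Z$ is a nonconstant curve, by (i). It meets $K$ only in finitely many sharp corners, so it has a point outside $K$. Near that point~\eqref{eq:kappa} is valid. A shortest feasible path between two close points of $Z$ would stay in this neighborhood, and would therefore lie in $Z$. This contradicts Remark~\ref{rem:cross}.
\end{proof}

\section{Optimal paths for generic $\Gamma$}

Exchanging the front and the back of the vehicle reduces $\Gamma=\pi$ to $\Gamma=0$. We show that no other orientation admits a language valid for all objects, even with a very generous alphabet. A \emph{forward arc} is any feasible path with $\nu\ge0$, and a \emph{backward arc} is any feasible path with $\nu\le0$.

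\begin{theorem}\label{th:side}
Let $0<\delta<\pi$ and $\Gamma\notin\pi\mathbb Z$. For every integer $k$ there are a smooth strictly convex object and two feasible configurations with the following property. Every concatenation of at most $k$ forward, backward and sliding arcs that joins them is strictly longer than some feasible path that joins them.
\end{theorem}

By reflection and the exchange above, we may assume $0<\Gamma\le\pi/2$. In this section $K$ is smooth with positive curvature, we work where $\gamma<\delta$, and we regard $\xi$ as a one-form. Put
\[
\eta_1=\sin(\phi_1+\gamma),\qquad \eta_2=\sin(\phi_2-\gamma),\qquad \sigma=\eta_1\rho_a-\eta_2\rho_b .
\]
We have $[R,L]=(Rb)\,iL-(La)\,iR$. So~\eqref{eq:ab} and~\eqref{eq:xi} give
\begin{equation}\label{eq:dxi}
d\xi(R,L)=-\xi([R,L])=\frac{\cot\alpha}{\rho_a\rho_b}\,\sigma .
\end{equation}
For $\Gamma=0$ we would have $\sigma=(\rho_a+\rho_b)\sin(\gamma-\phi)$, whose sign depends on $\gamma$ alone. For other orientations the curvature of $K$ affects the sign of $\sigma$ near its zeros. The next proposition is the usual test for singular arcs in the plane~\cite{Miele,BP}.

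\begin{proposition}\label{p:green}
\begin{enumerate}
\item[(i)] The length of a sliding arc is a limit of lengths of feasible paths with the same ends.
\item[(ii)] If a sliding arc is shortest, then $\sigma=0$, $L\sigma\ge0$ and $R\sigma\ge0$ along it.
\item[(iii)] Suppose that $\sigma=0$, $L\sigma>0$ and $R\sigma>0$ at $x_0$. Then every sufficiently short arc of $\{\sigma=0\}$ through $x_0$ is sliding, and it is the unique shortest path between its ends.
\end{enumerate}
\end{proposition}
\begin{proof}
Take local coordinates whose positive axes point along $L$ and $-R$. Up to reversal, a sliding arc is strictly increasing in both coordinates. By~\eqref{eq:slide}, every curve that is nondecreasing in both has length $\int\xi$. Approximation by staircases and Green's theorem prove (i).

Replace a short subarc by the path $L^+*R^-$ with the same ends. By~\eqref{eq:dxi}, the length changes by the integral of a positive multiple of $\sigma$ over the triangle between the two curves. For the path $R^-*L^+$ it changes by minus such an integral. So $\sigma=0$ on a shortest sliding arc. Each point of the first triangle is reached from the arc by moving along $L$, and also by moving along $R$. If $L\sigma<0$ or $R\sigma<0$, then $\sigma<0$ inside this triangle and the arc is not shortest. This proves (ii).

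In (iii), the curve $\sigma=0$ has tangent $(R\sigma)L-(L\sigma)R$, so it is sliding. Choose a function $y$ with $dy=\xi$ at $x_0$. There $(d\sigma\wedge dy)(R,L)=R\sigma+L\sigma>0$. Hence $(\sigma,y)$ are local coordinates, and $d\xi=\chi\,\sigma\,d\sigma\wedge dy$ with $\chi>0$. Put $H=\int_0^\sigma\chi(t,y)\,t\,dt$, which is positive for $\sigma\ne0$. The form
\[
\xi-H\,dy=(1-H)\,\xi+H\,(\xi-dy)
\]
is closed, and near $x_0$ its absolute value is at most $(1-H/2)F$. Its primitive is a local calibration whose calibrated paths are exactly the suitably oriented arcs of $\{\sigma=0\}$. If the arc is short, any path that leaves the neighborhood is longer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:side}]
We first construct an object with a shortest sliding arc, and then change its curvature on many small intervals.

Choose $\gamma\in(0,\delta)$ with $\eta_1,\eta_2>0$. Consider objects that are seen from $x_0$ under the angle $\gamma$, with $\rho_a=\eta_2$ and $\rho_b=\eta_1$, so that $\sigma(x_0)=0$. The radii of curvature $r_a,r_b>0$ at the two points of tangency can be prescribed freely, by modifying an inscribed ellipse near these points. We have
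\[
d\rho_a=r_a\,da-e(a)\cdot dz,\qquad d\rho_b=-r_b\,db-e(b)\cdot dz .
\]
With~\eqref{eq:ab} this gives, at $x_0$,
\[
L\sigma=\sigma_L+\eta_1r_a+\frac{\eta_2\sin\phi_2}{\eta_1}\,r_b,\qquad
R\sigma=\sigma_R+\frac{\eta_1\sin\phi_1}{\eta_2}\,r_a+\eta_2r_b .
\]
Here $\sigma_L$ and $\sigma_R$ do not depend on the radii, and
\[
\sigma_L=\eta_2\cos\phi_2-\eta_1\cos(\phi_2-\gamma)+\sin2\Gamma\,\Big(\frac{\sin\phi_2}{\eta_1}-1\Big).
\]
Since $\sin\phi_2>0$, both derivatives are positive when $r_b$ is large. There are two cases.
\begin{itemize}
\item If $\phi_1\ge0$, then $\eta_1,\eta_2>0$ for all $\gamma\in(0,\delta)$, and $\sigma_L\to-\sin\delta$ as $\gamma\to\delta$. Choose $\gamma$ and $r_a$ with $\sigma_L+\eta_1r_a<0$, and then $r_b$ large. Replacing $r_b$ by a small value $r'>0$ would make $L\sigma$ negative. Put $t=b$.
\item If $\phi_1<0$, take $\gamma=\delta/2$, so that $\eta_1=\eta_2=\sin\Gamma$. Choose $r_a=1$ and $r_b$ large. Replacing $r_a$ by a large value $r'$ would make $R\sigma$ negative. Put $t=a$.
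\end{itemize}
Changing the radius that is not to be replaced adds a nonzero multiple of $da\wedge db$ to $d\sigma\wedge dt$. So, after a small change, we may assume $d\sigma\wedge dt\neq0$ at $x_0$. Fix such an object $K$. By Proposition~\ref{p:green}(iii), a short arc $\Pi$ of $\{\sigma=0\}$ through $x_0$ is the unique shortest path between its ends, and $t$ is strictly monotone on it.

Regard the radius of curvature of $K$ as a function of the tangent direction. Modify it near the tangent $t(x_0)$ so that it equals $r'$ on a family of intervals with gaps at most $1/j$. We do this so that the functions remain smooth and uniformly positive, and converge in $L^1$ to the original one. Their first harmonics tend to zero. After subtracting these harmonics we obtain the radii of curvature of smooth strictly convex objects $K_j$, whose support functions converge in $C^1$ to that of $K$ after translation. Hence $a,b,\rho_a,\rho_b$ and $F$ converge uniformly near $x_0$.

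The derivatives $L\sigma$ and $R\sigma$ are continuous functions of $(\gamma,\rho_a,\rho_b,r_a,r_b)$. So there is a fixed neighborhood of $x_0$ in which, for $K_j$ with $j$ large, one of them is negative wherever $t$ lies in one of the intervals. We take $\Pi$ so short that all paths of length at most $2\ell(\Pi)$ between its ends stay in this neighborhood, and in one where $L\sigma$ and $R\sigma$ are positive for $K$.

Suppose that for every large $j$ the ends of $\Pi$ are joined by a concatenation $c_j$ of at most $k$ arcs that is no longer than any feasible path for $K_j$. The curve $\Pi$ is also sliding for $K_j$. By Proposition~\ref{p:green}(i), the upper limit of the lengths of $c_j$ is therefore at most $\ell(\Pi)$. Compactness, lower semicontinuity of length and the uniqueness of $\Pi$ imply that $c_j\to\Pi$ uniformly. Along a subsequence, one of the $k$ arcs converges to a nontrivial subarc of $\Pi$.

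For large $j$ this arc is neither forward nor backward. On such arcs the function $\sigma$ of $K$ is monotone with derivative bounded away from zero, whereas it vanishes on $\Pi$. So the arc is sliding. The range of $t$ on it has length bounded below, and hence contains one of the intervals. By Proposition~\ref{p:green}(ii) and its proof, replacing a subarc by two spirals strictly shortens $c_j$. By part (i), some feasible path is then shorter than $c_j$, which is a contradiction.
\end{proof}

\section{Conclusions and future work}

For a centered sensor, one finite language describes optimal paths for every compact object, provided that sliding along the half-view curve is admitted. For blunt objects, the switching angle~\eqref{eq:tau} determines the unique shortest path in each homotopy class. For every other orientation of the sensor axis, the number of arcs cannot be bounded independently of the object.

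Three questions remain open here. The first is uniqueness when the vehicle can touch a sharp corner. The second is how the number of arcs grows with the number of landmarks for a side sensor. The third is the minimum time problem, in which rotations have a cost and the sliding arc must be replaced by a finite zigzag.

\appendix

\section{Proof of Proposition~\ref{p:cal}}\label{app:cal}

Put $\Phi(a,b,\theta)=\Lambda(a,b)\cdot e(\theta)$ for $\theta-\phi\le a\le b\le\theta+\phi$. Formula~\eqref{eq:Lambda} defines it also for $a=b$. We prove that $\Phi\le1$, with equality only for $(a,b)\in E$. The corresponding statement for $-\Phi$ follows by symmetry, because $-\overline{\Lambda(-b,-a)}$ is the field built in the same way from the points $(-b_1,-a_1)$ and $(-b_0,-a_0)$.

We have
\begin{equation}\label{eq:dPhi}
\partial_a\Phi=g(a)\sin(\theta-a),\qquad \partial_b\Phi=f(b)\sin(b-\theta).
\end{equation}
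By~\eqref{eq:fg}, $f$ and $g$ are nonnegative. Moreover $f>0$ exactly on $(\vt_0+\phi,b_1]$, and $g>0$ exactly on $[a_0,\vt_1-\phi)$.

\medskip\noindent\emph{Case 1: $b\ge\theta$.} By~\eqref{eq:dPhi},
\[
\Phi(a,b,\theta)\le\Psi(\theta):=\Phi(\theta,\theta+\phi,\theta).
\]
Equality requires that $f$ vanish on $(b,\theta+\phi)$ and that $g$ vanish between $a$ and $\theta$. There are five ranges of $\theta$.
\begin{enumerate}
\item $\theta\le b_0-\phi$. Then $(\theta,\theta+\phi)\in\Omega_0$, and $\Psi\le1$ by~\eqref{eq:quad}. We have $b\le b_0$, and $\Phi=1$ forces $a\le a_0$.
\item $b_0-\phi<\theta\le a_0$. Then $l=0$ and $\Lambda(\theta,\theta+\phi)=\xi(N_0)$. So $\Psi=\sin(m_0-\theta)/\sin\alpha_0<1$, since $0<m_0-\theta<\alpha_0$.
\item $a_0<\theta\le a_1$. Then $(\theta,\theta+\phi)\in Z_{01}$ and $\Psi=1$. Equality forces $(a,b)=(\theta,\theta+\phi)$.
\item $a_1<\theta<\vt_1-\phi$. By~\eqref{eq:quad}, $\Psi=\mu(s)\sin\phi-\cos\phi$ with $s<\tau_0$. Since $\mu(s)<\cot\alpha_0\le\cot(\phi/2)$, we get $\Psi<1$.
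\item $\theta\ge\vt_1-\phi$. Then $\Lambda(\theta,\theta+\phi)=-e(\vt_1)$, so $\Psi\le1$. Equality forces $a\ge\vt_1-\phi$ and $b\ge b_1$, so $(a,b)\in\Omega_1$.
\end{enumerate}

\noindent\emph{Case 2: $b<\theta$.} By~\eqref{eq:dPhi},
\[
\Phi(a,b,\theta)\le\Phi(b,b,\theta)=\Phi(b,b,b)\cos(\theta-b)+\big(\Lambda(b,b)\cdot n(b)\big)\sin(\theta-b).
\]
Case 1 gives $\Phi(b,b,b)\le1$. Hence $\Phi<1$ whenever $\Lambda(b,b)\cdot n(b)\le0$.

Let $a_0\le b\le b_1$. Using $2\cos\alpha_0\sin(\gamma_0/2)=\sin\phi-\sin(\phi-\gamma_0)$, we rewrite~\eqref{eq:Lambda} as
\[
\Lambda(b,b)=-\frac{\sin(\phi-\gamma_0)}{\sin\phi\,\sin\alpha_0}\,n(m_0)-\int_b^{b_1}(M-f)\,n\,dt-\int_{a_0}^b(M-g)\,n\,dt .
\]
The first term vanishes if $l>0$. The first integrand vanishes on $[b_0,b_1]$, and the second on $[a_0,a_1]$. So $\Lambda(b,b)$ is a combination, with nonpositive coefficients, of vectors $n(t)$ with $|t-b|\le\phi$. Therefore $\Lambda(b,b)\cdot n(b)\le0$.

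If $b\le a_0$ or $b\ge b_1$, then~\eqref{eq:quad} applies at $(b,b)$. When $s>0$ it gives $\Lambda(b,b)\cdot n(b)=-\sin\phi-\mu(s)\cos\phi<0$. When $s=0$, $\Lambda(b,b)$ is a unit vector, so $\Phi\le1$. In that event, if $b\le a_0$ then $(a,b)\in\Omega_0$. If $b\ge b_1$, then $b\ge\vt_1-\phi$, and equality requires $g=0$ on $(a,b)$, so $(a,b)\in\Omega_1$.

\medskip\noindent\emph{Tight vectors.} Take a point of $\Omega_0\setminus\{N_0\}$, with $s$ as in~\eqref{eq:quad}. If $s=0$, then $\Lambda=e(\vt_0)$ is a unit vector and is the only possible tight vector. If $s>0$, then $\Lambda=\nabla W_{\vt_0}$, and by Proposition~\ref{p:leaf}(ii) it suffices to show that $s<\tau(\gamma)$. For $\gamma\ge\gamma_0$ we have $s\le\tau_0\le\tau(\gamma)$, with equality throughout only at $N_0$. For $\gamma<\gamma_0$ we have $b_0-b\ge\gamma_0-\gamma$. Since $\tau'<1$ on $(0,\phi)$, it follows that
\[
s=\tau_0-(b_0-b)\le\tau_0-(\gamma_0-\gamma)<\tau(\gamma).
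\]
The quadrant $\Omega_1$ is symmetric. \qed

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

\emph{Approximation of arcs of $Z$.} For any $K$, equations~\eqref{eq:z} define a locally Lipschitz map $z(a,b)$ for $0<b-a<\pi$. Almost everywhere on each coordinate line,
\[
\partial_az=-\frac{\rho_a\,e(b)}{\sin\gamma},\qquad \partial_bz=\frac{\rho_b\,e(a)}{\sin\gamma},\qquad \rho_a,\rho_b\ge0 .
\]
The function $V_0(a,b)$ satisfies $dV_0=(e(a)-e(b))\cdot dz/(1-\cos\phi)$, again by~\eqref{eq:z}.

Let $b=a+\phi$ and $0<\varepsilon<\phi$. From $z(a,b)$, move backward with heading $b$ to $z(a+\varepsilon,b)$. Rotate to the heading $a+\varepsilon$, and move forward to $z(a+\varepsilon,b+\varepsilon)$. Throughout this motion $K$ lies in a wedge of opening at most $\phi$ that contains the heading, so the motion is feasible. On both segments $V_0$ grows at the rate $(1-\cos\gamma)/(1-\cos\phi)=1-O(\varepsilon)$ per unit length. Repeating this step proves the last claim of the theorem.

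\medskip\noindent\emph{Approximation of the object.} Let $\mathbb D$ be the closed unit disc. The object $K_\varepsilon=K+\varepsilon\mathbb D$ is blunt. A feasible configuration for $K$ becomes feasible for $K_\varepsilon$ after moving backward by $\varepsilon/\sin\phi$. So, by Theorem~\ref{th:main}, the infimum $d$ in the statement is finite.

Given a feasible path $(z,\theta)$ for $K$, put
\begin{equation}\label{eq:pert}
z_\varepsilon=z+\varepsilon y,\qquad y=-C\exp\big(-\theta\cot(\phi/2)\big)\,e(\theta+\phi/2).
\end{equation}
The derivative $dy/d\theta$ is parallel to $e(\theta)$, and from $(y,\theta)$ the origin has bearing $\phi/2$. For large $C$, the path $(y,\theta)$ is therefore feasible for $\mathbb D$. The sensor cone is closed under addition, so $(z_\varepsilon,\theta)$ is feasible for $K_\varepsilon$. Its ends and its length differ from those of $(z,\theta)$ by $O(\varepsilon)$.

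Apply this to a minimizing sequence and use Theorem~\ref{th:main}. We obtain $\varepsilon_j\to0$ and canonical paths $c_j$ for $K_{\varepsilon_j}$, completed by rotations at their ends. Their end configurations converge to the given ones, and the upper limit of their lengths is at most $d$. By deleting full turns of $Z$, we may assume that $m$ changes by at most $2\pi$ on the sliding arc. We may also assume that all the $c_j$ have the same word.

Each spiral turns through at most $\tau^*$ in $\Sout$ and, by Remark~\ref{rem:cross}, through at most $\phi$ in $\Sin$. Each rotation on the spot is at most $\delta$. Hence the segments, spirals and rotations of $c_j$ have uniformly bounded length in $(z,\theta)$ space. Along a subsequence they converge to feasible arcs of the same kinds for $K$, because~\eqref{eq:kin}, \eqref{eq:fov}, the sign of $\nu$ and the contact of a border all pass to the limit. The sliding arcs converge to an arc of $Z$, and their lengths converge, because~\eqref{eq:z} and~\eqref{eq:V0} depend continuously on $h_\pm$.

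The limit path has the required word and length at most $d$. By the first part of the proof its length is a limit of lengths of feasible paths with the same ends, so it equals $d$. \qed

\end{document}
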